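# A short hardness proof for facility location with closest assignments and two customers per facility

Claude

*Autonomous unpublished manuscript*

## Abstract

In the single-source capacitated facility location problem with closest assignments (SSCFLPCA), every customer must be served by a nearest open facility. Büsing, Gersing and Wrede showed that deciding feasibility is strongly NP-complete when demands are uniform and every open facility must serve exactly two customers, even if the assignment costs satisfy the triangle inequality and the number of open facilities is known. We give a short proof of this theorem by a reduction from set splitting, which uses one edge per element and one four-node clique per set. A small change of the costs shows that the same restricted problem remains strongly NP-complete when no customer is indifferent between two facilities.

**Keywords:** facility location, closest assignments, lower bounds, set splitting, computational complexity

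## 1 Introduction

A planner who opens facilities often cannot tell customers where to go: they visit a nearest open facility. Bounds on the load of the facilities must then be met through the choice of locations. With upper bounds only, this is the *single-source capacitated facility location problem with closest assignments* (SSCFLPCA). We consider the version in which open facilities also have lower bounds on their load.

Büsing et al. (2024, Theorem 7) prove that feasibility of this version is strongly NP-complete for unit demands, metric costs and all bounds equal to two. They transform a 3-SAT formula with $n$ variables and $k$ clauses into a graph with $(8+12k)n+10k$ nodes. Most of their proof is a case analysis showing that no customer is served outside its own gadget.

We replace this case analysis by one observation. The costs can be chosen so that all customers without an open facility in their neighbourhood go to the *same* facility. Two extra nodes fill that facility, so there are no such customers. Every feasible solution is then a perfect matching in a graph of our choice, and very small gadgets suffice. Our contributions, both for unit demands and exactly two customers per open facility, are as follows.

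1. We give a short proof that feasibility is strongly NP-complete for metric costs and a known number of open facilities (Theorem 1). The only external result it uses is the NP-completeness of set splitting.
2. We show that this remains true if, in addition, every customer has distinct assignment costs to all potential facilities (Theorem 2).

Section 2 reviews earlier work and Section 3 fixes the notation. The two theorems are proved in Sections 4 and 5, and Section 6 concludes.

## 2 Related work

The complexity of location problems that combine capacities, revenues and closest assignments is studied by Büsing et al. (2022), who give polynomial algorithms for paths and cycles. The work closest to ours is Büsing et al. (2024). Besides the theorem reproved here, it shows that feasibility can be decided in polynomial time if preferences are strict and there are no lower bounds. That preprint was revised in April 2025; our theorem numbers and comparisons refer only to the version of December 2024.

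Two of our ingredients come from their reduction. Their clause gadget contains a four-node clique, and their gadgets communicate through edges along which an open facility forces a neighbouring facility to open. In our reduction, the clique is the entire clause gadget, and the forcing acts in both directions.

One-sided load bounds have also been studied under other names. Hakimi et al. (1992) show that it is NP-hard to choose a given number of sites in a network so as to minimise the largest load of a Voronoi cell; see the account in Ducoffe (2022). Lower bounds with closest assignments appear as $r$-gathering with a proximity requirement (Armon, 2011; Kumabe and Maehara, 2019).

Finally, we use two familiar devices. Ties between sites are broken by a fixed priority order, as is done for graph Voronoi diagrams (Erwig, 2000; Ducoffe, 2022). The triangle inequality is obtained by the folklore method of keeping all positive costs within a factor of two.

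## 3 Problem definition and notation

An instance consists of customers $I$ with demands $d_i$, potential facilities $J$ with lower bounds $\ell_j$ and capacities $Q_j$, and assignment costs $c_{ij}\ge 0$. Opening costs do not affect feasibility, so we set them to zero.

**Definition 1.** A *feasible solution* of the SSCFLPCA with lower bounds is a set $F\subseteq J$ of open facilities together with an assignment $\Lambda\colon I\to F$ such that

1. $\ell_j\le\sum_{i\in\Lambda^{-1}(j)}d_i\le Q_j$ for all $j\in F$, and
2. $c_{i\Lambda(i)}\le c_{ij}$ for all $i\in I$ and $j\in F$.

Throughout, $d_i=1$ and $\ell_j=Q_j=2$. Every feasible solution therefore opens exactly $|I|/2$ facilities, so this number is known in advance.

We call an instance *metric* if $I=J=V$ for some node set $V$ and $c$ is a metric on $V$. The assignment costs are then the shortest-path distances in the complete graph on $V$ with edge costs $c$. In a metric instance, an open node is its own unique closest facility, so it serves itself and exactly one closed node. Hence:

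> A feasible solution of a metric instance is a partition of $V$ into *pairs*, each consisting of one open and one closed node, such that the partner of every closed node is an open node closest to it.

We reduce from the following problem.

**Definition 2.** In *set splitting*, we are given a finite set $X$ and a set $T\subseteq X^3$ of triples $t=(t_1,t_2,t_3)$. The question is whether some $S\subseteq X$ *splits* $T$, that is, whether every triple has an entry in $S$ and an entry outside $S$.

Set splitting is NP-complete for sets of size at most three (Lovász, 1973; Garey and Johnson, 1979, problem SP4). Definition 2 covers this case, since a smaller set can be written as a triple by repeating an entry.

## 4 SSCFLPCA with two customers per facility

In this section, we prove Theorem 7 of Büsing et al. (2024).

**Theorem 1.** *Deciding feasibility of the SSCFLPCA with unit demands and all lower and upper bounds equal to two is strongly NP-complete, even for metric instances and even if the number of open facilities is given.*

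*Proof.* The problem is in NP, because the conditions of Definition 1 can be checked in polynomial time for a given $(F,\Lambda)$. For hardness, let $(X,T)$ be an instance of set splitting. Add to $X$ a new element $x_0$ that occurs in no triple, which does not change the answer.

**Construction.** We build an auxiliary graph $H$ with node set $V$.

- For each element $x\in X$, take two nodes $x,x'$ and the edge $\{x,x'\}$.
- For each triple $t\in T$, take a clique $K_t$ on four new nodes $v_t^1,v_t^2,v_t^3,v_t^4$. Add the three edges $\{t_r,v_t^r\}$ for $r=1,2,3$, and call them *links*.

Identify the nodes with the numbers $1,\dots,N$ so that $x_0=1$ and $x_0'=2$. Set $I=J=V$, $c_{uu}=0$ and, for $u\ne v$,

$$
c_{uv}=2N+\begin{cases}
1 & \text{if } \{u,v\} \text{ is a link},\\
2 & \text{if } \{u,v\} \text{ is any other edge of } H,\\
u+v & \text{if } \{u,v\} \text{ is not an edge of } H.
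\end{cases}
$$

The costs are symmetric, and all positive costs are integers between $2N$ and $4N$. Thus the instance is metric, its numbers are polynomially bounded, and it can be built in polynomial time. Since $u+v\ge3$, the costs have the following property.

**(P)** Every node ranks the other nodes in three classes of strictly increasing cost: the nodes linked to it, its remaining neighbours in $H$, and its non-neighbours. Among non-neighbours, a smaller number means a strictly smaller cost.

We show that some set splits $T$ if and only if this instance is feasible. We use one claim, which is proved at the end.

**Claim.** *In a feasible solution, every pair is an edge of $H$.*

**From a splitting set to a solution.** Let $S$ split $T$. For each $x\in X$, open $x$ if $x\in S$ and open $x'$ otherwise. For each $t\in T$ and $r\le3$, open $v_t^r$ if and only if $t_r\in S$. This opens one or two nodes of $K_t$; in the first case, open $v_t^4$ as well. Pair each $x$ with $x'$, and match the two closed nodes of each $K_t$ to its two open nodes.

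Every closed node has cost $2N+2$ to its partner, so a closer open node would have to be linked to it. But the ends of each link are both open or both closed. Hence the solution is feasible.

**From a solution to a splitting set.** Consider a feasible solution with open set $F$. The only neighbour of $x'$ is $x$, so by the Claim, $\{x,x'\}$ is a pair for every $x\in X$. Consequently, no link is a pair. By the Claim again, the four nodes of each $K_t$ are paired among themselves, so exactly two of them are open.

The ends of a link are both open or both closed, since otherwise, by (P), the closed end would be closer to the open end than to its partner. Put $S=X\cap F$. Then $t_r\in S$ if and only if $v_t^r$ is open. One or two of $v_t^1,v_t^2,v_t^3$ are open, so $S$ splits $T$.

**Proof of the Claim.** Let $j^*$ be the open node with the smallest number. If a closed node is not adjacent to its partner, then by (P) it has no open neighbour and its partner is $j^*$. Thus every pair that is not an edge contains $j^*$. In particular, there is at most one such pair.

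Nodes $1$ and $2$ are adjacent only to each other. They must be partners, as otherwise they would lie in two different pairs that are not edges. One of them is therefore open, so $j^*\in\{1,2\}$. The pair containing $j^*$ is then the edge $\{1,2\}$, and hence every pair is an edge. $\square$

## 5 SSCFLPCA with two customers per facility and distinct assignment costs

The costs in Section 4 leave some customers indifferent between facilities. These ties can be removed without changing the graph $H$.

**Theorem 2.** *Theorem 1 remains true for metric instances in which every customer has pairwise distinct assignment costs to the potential facilities.*

*Proof.* Keep $H$ and its numbering, and give any two distinct nodes $u,v$ a length $\lambda_{uv}$ as follows. Links have length $1$, the edges $\{x,x'\}$ have length $2$, and non-edges have length $5$. The six edges of each $K_t$ decompose into three perfect matchings, whose edges receive lengths $2$, $3$ and $4$, respectively. Set $c_{uu}=0$ and

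$$
c_{uv}=N(\lambda_{uv}+5)+u+v\qquad\text{for } u\neq v.
$$

The costs are symmetric and all positive costs lie between $6N$ and $12N$, so the instance is metric. For distinct $u,v,w$,

$$
c_{uw}-c_{uv}=N(\lambda_{uw}-\lambda_{uv})+(w-v),\qquad 0<|w-v|<N.
$$

Hence each node ranks the others strictly, first by length and then by number. In particular, (P) holds. The Claim and the passage from a solution to a splitting set use nothing about the metric except (P), so they remain valid.

Conversely, given a splitting set, open the same nodes as before. Again, no closed node is linked to an open node. The closed node of $\{x,x'\}$ thus has the other one as its only open neighbour, and we pair them. In $K_t$, the four edges between the two closed and the two open nodes form two of the three perfect matchings. Pair the nodes along the shorter one. Each closed node of $K_t$ has exactly two open neighbours, one in each of these matchings, so it is paired with the closer one. By (P), non-neighbours are farther away, and the solution is feasible. $\square$

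The lower bounds are essential here: without them, feasibility under strict preferences can be decided in polynomial time (Büsing et al., 2024, Theorem 1).

## 6 Conclusion

For unit demands and exactly two customers per open facility, we have shown that

- the strong NP-completeness of feasibility for metric instances follows from a reduction with $2n+4m+2$ nodes, where the set splitting instance has $n$ elements and $m$ triples;
- the same reduction, with modified costs, covers distinct assignment costs.

The theorem of Büsing et al. places no restriction on the underlying network, and our proof uses this freedom: although $H$ is sparse, the costs are specified on a complete graph. The argument therefore does not settle the complexity on restricted networks such as planar graphs.
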